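# A Few Threshold Gates Cannot Replace a Layer of $\mathsf{AC}^0$

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1989 Allender [All89] showed that threshold gates collapse the depth hierarchy of $\mathsf{AC}^0$: every $\mathsf{AC}^0$ function has a depth-3 threshold circuit of quasi-polynomial size. We ask how many threshold gates such a collapse needs. Linearly many suffice, and we show that polynomially many are necessary, even to save one layer and even with arbitrary weights. There is a read-once formula of depth $d+1$ for which every depth-$d$ circuit with at most $n^{1/(30d)}$ threshold gates, placed anywhere, has size at least $2^{n^{1/(30d)}}$.

Our main tool is a structural theorem on polynomial threshold functions. Any $r$ such functions of degree $D$ have a common input at which their joint block sensitivity is $O((rD)^4\log^2 n)$, whatever their weights. A similar bound holds over several adaptive rounds.

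## 1 Introduction

The depth hierarchy theorem of Sipser, Yao and Håstad [Sip83, Yao85, Hås86] gives linear-size formulas of depth $d+1$ that require AND/OR circuits of size $2^{n^{\Omega(1/d)}}$ in depth $d$. Threshold gates remove this obstacle. Allender [All89] simulated all of $\mathsf{AC}^0$ by depth-3 threshold circuits of quasi-polynomial size, and the probabilistic polynomials of [BRS91, Tar93] give such a simulation with only $O(n)$ threshold gates. In this paper we ask whether far fewer would do. Could $\mathrm{polylog}(n)$ threshold gates, or even two, bring all of $\mathsf{AC}^0$ down to a fixed depth?

Berg and Ulfberg [BU98] showed that the hierarchy survives a single threshold gate at the output. Beigel [Bei94] showed that $\mathrm{polylog}(n)$ Majority gates can be merged into one, at the price of two layers and quasi-polynomial size, so a few Majority gates cannot cause a collapse either. Arbitrary weights are a different matter. Gopalan and Servedio [GS10], building on Sherstov [She09], proved that merging even two threshold gates can force exponential size. Several high-weight gates thus have power that one gate lacks, and this power might conceivably be traded for depth.

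Lower bounds are known for $\mathsf{AC}^0$ with several high-weight gates [GS10, LS11, Pod12, CSS18]. They rest on bounds for correlation or average sensitivity, the latter recently sharpened by the proof of the asymptotic Gotsman–Linial conjecture [Ope26]. Such arguments cannot settle our question, because $\mathsf{AC}^0$ is easy on average. Under *every* distribution, an $\mathsf{AC}^0$ function is closely approximated by a depth-2 circuit of quasi-polynomial size with one threshold gate [ABFR94]. We know of no earlier result that rules out writing every $\mathsf{AC}^0$ function as a function of two polynomial threshold functions (PTFs) of polylogarithmic degree.

### 1.1 Our Results

We develop a worst-case method for circuits with many high-weight gates, and use it to show that the depth hierarchy survives them.

#### 1.1.1 A depth hierarchy for $\mathsf{AC}^0$ with threshold gates

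Our main result (Theorem 12 and Corollary 13) holds for all large $n$ and all $2\le d\le \log n/(54\log\log n)$. It gives a monotone read-once formula of depth $d+1$, on at most $n$ variables, such that every depth-$d$ circuit computing it has

$$\text{more than } n^{1/(30d)} \text{ threshold gates}\qquad\text{or}\qquad \text{size at least } 2^{n^{1/(30d)}}.$$

The threshold gates may have any weights and any locations. The depth gap is the smallest possible, and the size bound for this formula is optimal up to the constant 30. In particular, for each fixed $d\ge3$, the number of threshold gates needed to simulate $\mathsf{AC}^0$ in depth $d$ and quasi-polynomial size is $n^{\Theta(1)}$.

#### 1.1.2 Functions of a few PTFs

The hierarchy theorem rests on the first of the following results, all proved in Section 4.

1. Suppose $F$ is computed in $\ell$ adaptive rounds, each of which evaluates $r$ PTFs of degree $D$. Then at some input the block sensitivity of $F$ is at most $(12rD\lceil\log n\rceil)^{4\ell}$. The exponent must grow linearly with $\ell$.

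2. Minsky and Papert [MP69] showed that a read-once DNF can require large PTF degree. We extend this to arbitrary combinations of PTFs: if the OR of $\sqrt n$ disjoint ANDs of $\sqrt n$ variables is a function of $r$ PTFs of degree $D$, then $rD=\Omega(n^{1/8}/\sqrt{\log n})$.

3. If a function of a few low-degree PTFs also has low degree over some field, then it is a shallow decision tree.

Two earlier results are close to (1). Kothari, Kovacs-Deak, Wang and Yang [KKWY26, Lemma 2] showed that a *single* degree-$D$ PTF has an input of block sensitivity at most $2D^2$. Aaronson [Aar06], in constructing an oracle for $\mathsf{PP}$, made many PTFs of *bounded weight* insensitive at once. His argument uses a polynomial whose degree grows with the bit length of the weights, and this length can be $\Omega(n)$ already for a halfspace. Our bound has no dependence on the weights.

## 2 Preliminaries

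Logarithms are base 2. Throughout, $n\ge 2$.

### 2.1 Circuits with threshold gates

A threshold gate, or Thr gate, tests whether $\sum_i w_iz_i\ge\theta$ for arbitrary reals $w_i,\theta$. Our circuits have inputs in $\{0,1\}^n$ and consist of AND, OR and Thr gates of unbounded fan-in. Negations may appear on any wire and count toward neither size nor depth. The size is the number of gates. As in [GS10], a circuit with $r$ Thr gates is called a $\mathsf{TAC}^0[r]$ circuit.

### 2.2 Polynomial threshold functions and PTF trees

A degree-$D$ PTF is a function $\mathrm{sign}(p(x))$ on $\{0,1\}^n$, where $p$ is a real polynomial of degree at most $D$. By perturbing the constant term, we always assume that $p$ has no zero on the cube.

For positive integers $\ell,r,D$, an *$(\ell,r,D)$-tree* is a decision tree of depth $\ell$ in which each internal node evaluates $r$ degree-$D$ PTFs and branches on the vector of answers. The leaves carry arbitrary labels. Thus a $(1,r,D)$-tree is an arbitrary function of $r$ PTFs.

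### 2.3 Block sensitivity and peaks

We write $x^B$ for $x$ with the coordinates in $B$ flipped. The *block sensitivity* $\mathrm{bs}_x(F)$ is the largest number of disjoint sets $B$ with $F(x^B)\neq F(x)$. Here $F$ may have any range.

Let $\mathrm{MP}_m$ be the OR of $m$ disjoint ANDs, each of $m$ variables. Then

$$\mathrm{bs}_x(\mathrm{MP}_m)\ge m\quad\text{for every }x.\tag{1}$$

Indeed, if $\mathrm{MP}_m(x)=0$, the zeros in any one AND form a sensitive block. If $\mathrm{MP}_m(x)=1$, then for each $j$ the $j$-th variables of the satisfied ANDs form a sensitive block.

A *subcube* $K$ is obtained by fixing some coordinates. Their number is its *codimension*, and the other coordinates are *free*. We write $\|Q\|_K=\max_{x\in K}|Q(x)|$. If $Q$ is a polynomial of degree at most $\Delta$ with $\|Q\|_K>0$, we call

$$\{x\in K:\ |Q(x)|\ge \|Q\|_K/2\}$$

the *peak of $Q$ on $K$*, and say that it is a *peak of degree $\Delta$*. Peaks are nonempty. The next lemma is the standard argument of Nisan and Szegedy [NS94], applied at a maximum as in [KKWY26].

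**Lemma 1** *Let $Q$ have degree at most $\Delta$, and let $y\in K$ satisfy $|Q(y)|=\|Q\|_K>0$. Let $B_1,\dots,B_b$ be disjoint sets of free coordinates such that no $y^{B_j}$ lies in the peak of $Q$ on $K$. Then $b\le4\Delta^2$.*

**Proof:** Scale $Q$ so that $Q(y)=1$. For $t\in\{0,1\}^b$, let $q(t)$ be the value of $Q$ after flipping in $y$ the blocks with $t_j=1$. The multilinear polynomial $q$ has degree at most $\Delta$. It is bounded by 1 in absolute value on $\{0,1\}^b$, and hence on $[0,1]^b$.

Put $u(s)=q(s,\dots,s)$. Markov's inequality says that a polynomial of degree at most $\Delta$ with $|u|\le1$ on $[0,1]$ has $|u'|\le2\Delta^2$ there. On the other hand, $u'(0)=\sum_j (Q(y^{B_j})-1)\le -b/2$. ■

**Corollary 2** *If $F$ is constant on a peak of degree $\Delta$ on a subcube of codimension $h$, then $\mathrm{bs}_y(F)\le h+4\Delta^2$ for some $y$.*

**Proof:** Take $y$ as in Lemma 1. Among disjoint sensitive blocks at $y$, at most $h$ contain a fixed coordinate, and Lemma 1 applies to the rest. ■

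### 2.4 Blockwise random restrictions

Suppose the variables are partitioned into blocks. The random restriction $\mathcal R_q$ is drawn as follows. Independently, *star* each variable with probability $q$ and *select* each block with probability $q$. Set all unstarred variables to 1. In an unselected block, set the starred variables to 0. In a selected block, leave the first starred variable (if any) free and set the others to 1.

We use Håstad's switching lemma for these restrictions [Hås86], in the decision tree form given by Thapen.

**Lemma 3 ([Tha22], Lemma 2)** *Let $G$ be a DNF with terms of size at most $k$, and let $q<\min\{1/(2k),1/13\}$. For $\rho\sim\mathcal R_q$ and $s\geq 1$, the probability that $G_\rho$ has decision tree depth at least $s$ is at most $(13qk)^s$.*

Negating all variables shows that the lemma also holds with 0 and 1 exchanged in $\mathcal R_q$.

### 2.5 Sketch of the argument

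Blockwise restrictions reduce our formula to $\mathrm{MP}_m$, and they reduce a small depth-$d$ circuit to a PTF tree of depth $d$. By (1) and Corollary 2, it then suffices to find a low-degree peak, on a subcube of small codimension, whose points all reach the same leaf. We find it one round at a time.

For a single PTF $\mathrm{sign}(p)$, the natural place to look is where $|p|$ is largest. With several polynomials $p_1,\dots,p_r$, the difficulty is that one may be arbitrarily small wherever another is large. We deal with this in two stages.

1. We fix a few coordinates so that, at some point of the remaining subcube, all the $|p_i|$ are within a factor $n^{4rD}$ of their maxima. This factor does not depend on the weights.

2. Only $O(rD\log n)$ dyadic scales now matter. A power of $\prod_i p_i$ suppresses the points where some $p_i$ falls below these scales. On the remaining points, a low-degree polynomial singles out one sign pattern.

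The argument captures part of one sign pattern and says nothing about the rest of the cube. This is why it is compatible with the impossibility of merging gates [She09, GS10].

## 3 Finding a Peak Inside a Peak

In this section and the next we write

$$J=12rD\lceil\log n\rceil .$$

Our goal here is the following lemma.

**Lemma 4** *Let $A$ be a peak of degree $\Delta\geq 0$ on a subcube $K$, and let $\mathrm{sign}(p_1),\dots,\mathrm{sign}(p_r)$ be degree-$D$ PTFs. Put $\Delta'=J^2\Delta+2JrD$. Then there is a peak $A'\subseteq A$ of degree $\Delta'$ on which all $r$ PTFs are constant. Its subcube is obtained from $K$ by fixing at most $(\Delta')^2$ more coordinates.*

### 3.1 Stage 1: Making all the polynomials large at one point

We begin with the familiar fact that a low-degree polynomial is controlled by its values on a Hamming ball.

**Lemma 5** *Let $p$ have degree at most $D$ and let $y\in K$. Some $z\in K$ within Hamming distance $D$ of $y$ has $|p(z)|\ge n^{-3D}\|p\|_K$.*

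**Proof:** Let $a$ be the maximum of $|p|$ over these points $z$. After complementing variables, we may assume that $y$ is zero on the free coordinates. On $K$, write $p=\sum_{|S|\le D}c_S\prod_{i\in S}x_i$, where $S$ ranges over sets of free coordinates. Möbius inversion gives $c_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}p(y^T)$, so $|c_S|\le2^{|S|}a$. Hence

$$\|p\|_K\le a\sum_{j\le D}(2n)^j\le a(2n+1)^D\le an^{3D}.\qquad ■$$

On the cube, a product of two nonzero polynomials can vanish identically, as $x_1(1-x_1)$ does. The key observation is that fixing a few coordinates makes the norm approximately multiplicative.

**Lemma 6** *Let $P$ have degree at most $E$, with $\|P\|_K>0$. By fixing at most $4DE^2$ more coordinates, one can obtain a subcube $K'\subseteq K$ such that every $p$ of degree at most $D$ satisfies*

$$\|Pp\|_{K'}\ \ge\ n^{-4D}\,\|P\|_K\,\|p\|_{K'}.$$

**Proof:** Let $y$ maximize $|P|$ on $K$. Call a set $B$ of at most $D$ free coordinates *bad* if $|P(y^B)|<\|P\|_K/2$. Take a maximal family of disjoint bad sets. By Lemma 1 it has at most $4E^2$ members, so its union $H$ has size at most $4DE^2$. Obtain $K'$ by fixing the coordinates in $H$ as in $y$.

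By maximality, every bad set meets $H$. Therefore every $z\in K'$ within distance $D$ of $y$ has $|P(z)|\ge\|P\|_K/2$. By Lemma 5, one of these points also has $|p(z)|\ge n^{-3D}\|p\|_{K'}$. Multiply the two bounds and use $1/2\ge n^{-D}$. ■

We now return to the setting of Lemma 4. Let $A$ be the peak of $Q$ on $K$, where $\deg Q\le\Delta$ and $Q$ is scaled so that $\|Q\|_K=1$.

**Corollary 7** *There are a subcube $K'\subseteq K$, with at most $(\Delta')^2$ more fixed coordinates, and positive rescalings of the $p_i$, such that $|Q|,|p_1|,\dots,|p_r|\le1$ on $K'$ and*

$$P=Q^Jp_1\cdots p_r\qquad\text{satisfies}\qquad\|P\|_{K'}\ge2^{-J/3}.$$

**Proof:** Start with $P_0=Q^J$ and $K_0=K$. For $i=1,\dots,r$, apply Lemma 6 to $P_{i-1}$ on $K_{i-1}$ to obtain $K_i$. Rescale $p_i$ so that $\|p_i\|_{K_i}=1$, and set $P_i=P_{i-1}p_i$. Then

$$\|P_i\|_{K_i}\ge n^{-4D}\|P_{i-1}\|_{K_{i-1}}>0.$$

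With $K'=K_r$ we get $\|P\|_{K'}\ge n^{-4rD}\ge2^{-J/3}$. The upper bounds hold because the subcubes are nested. Each $P_i$ has degree at most $J\Delta+rD$, so the number of coordinates fixed is at most

$$4rD(J\Delta+rD)^2\le J^2(J\Delta+rD)^2\le(\Delta')^2.\qquad ■$$

### 3.2 Stage 2: Isolating one sign pattern

We use a polynomial of the kind introduced by Newman [New64] and applied to threshold gates in [BRS95]:

$$N(t)=\prod_{j=0}^{J-1}(t+2^{-j}).$$

**Lemma 8** *The polynomial $N$ satisfies:*

*(a) $N(t)\ge t^J$ for $t\ge0$;*

*(b) $|N(t)|\le8$ for $|t|\le1$;*

*(c) $|N(-t)|\le N(t)/3$ for $2^{-J}\le t\le1$.*

**Proof:** Part (a) is immediate. For (b), note that $\prod_{j\ge0}(1+2^{-j})\le2e$. For (c), we have $|2^{-j}-t|\le2^{-j}+t$ for every $j$. Moreover, some $j\in\{0,\dots,J-1\}$ has $2^{-j-1}\le t\le2^{-j}$, and for this $j$ we have $|2^{-j}-t|\le(2^{-j}+t)/3$. ■

**Proof of Lemma 4:** Take $K'$ and $P$ from Corollary 7. For $\sigma\in\{-1,1\}^r$ define

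$$R_\sigma(x)=P(x)^J\prod_{i=1}^rN(\sigma_ip_i(x)).$$

Its degree is at most $J(J\Delta+rD)+JrD=\Delta'$. Fix a $\sigma$ that maximizes $\|R_\sigma\|_{K'}$, call the maximum $\mu$, and let $A'$ be the peak of $R_\sigma$ on $K'$.

We first bound $\mu$ from below. Choose $z\in K'$ with $|P(z)|\ge2^{-J/3}$, and put $\tau_i=\mathrm{sign}(p_i(z))$. Since $|Q(z)|\le1$, we also have $\prod_i|p_i(z)|\ge2^{-J/3}$. Lemma 8(a) gives

$$\mu\ge|R_\tau(z)|\ge2^{-2J^2/3}.$$

Now let $x\in A'$. If $|P(x)|<2^{-J}$, then Lemma 8(b) and $J\geq 12r$ give

$$|R_\sigma(x)|\le2^{-J^2}8^r\le2^{3r-J^2/3}\mu<\mu/2,$$

which is impossible. So $|P(x)|\ge2^{-J}$. Every factor of $P$ is at most 1 in absolute value, and therefore

$$|Q(x)|\ge1/2\qquad\text{and}\qquad2^{-J}\le|p_i(x)|\le1\ \text{ for all }i.$$

The first inequality shows that $x\in A$.

Finally, suppose that $\sigma_ip_i(x)<0$ for some $i$, and let $\sigma'$ be $\sigma$ with its $i$-th sign reversed. Lemma 8(c) and the choice of $\sigma$ give

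$$|R_\sigma(x)|\le|R_{\sigma'}(x)|/3\le\mu/3,$$

which is again impossible. Hence $\mathrm{sign}(p_i)=\sigma_i$ throughout $A'$, for every $i$. ■

## 4 Proof of the Results on PTF Trees

### 4.1 The block sensitivity bound

**Theorem 9** *If $F$ is computed by an $(\ell,r,D)$-tree on $\{0,1\}^n$, then some input $y$ has*

$$\mathrm{bs}_y(F)\ \le\ 54(rD)^2J^{4\ell-2}\ \le\ (12rD\lceil\log n\rceil)^{4\ell}.$$

**Proof:** We construct peaks $A_0\supseteq A_1\supseteq\dots\supseteq A_\ell$ such that all points of $A_j$ reach the same node at depth $j$. Let $A_0$ be the whole cube, which is the peak of the constant 1 and has degree $\Delta_0=0$. Given $A_{j-1}$, apply Lemma 4 to the PTFs at the node that it reaches. This gives $A_j$, of degree $\Delta_j=J^2\Delta_{j-1}+2JrD$.

Solving the recurrence, we get

$$\Delta_\ell=2JrD\,\frac{J^{2\ell}-1}{J^2-1}\le3rDJ^{2\ell-1}.$$

The final subcube has codimension at most $\sum_j\Delta_j^2\le2\Delta_\ell^2$. Since $F$ is constant on $A_\ell$, Corollary 2 gives an input of block sensitivity at most $6\Delta_\ell^2$. This proves the first inequality. The second follows from $J^2\ge144(rD)^2$. ■

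Taking $\ell=1$ and $F=(\mathrm{sign}(p_1),\dots,\mathrm{sign}(p_r))$ gives the bound $O((rD)^4\log^2n)$ stated in the abstract.

### 4.2 Consequences

Combining Theorem 9 with (1), we obtain:

**Corollary 10** *Let $n=m^2$. If an $(\ell,r,D)$-tree computes $\mathrm{MP}_m$, then $rD\ge n^{1/(8\ell)}/(12\lceil\log n\rceil)$. If $\ell=1$, then $rD=\Omega(n^{1/8}/\sqrt{\log n})$.*

In particular, if $r$ and $D$ are polylogarithmic, this DNF requires $\Omega(\log n/\log\log n)$ rounds.

The next consequence uses the hitting set argument of Nisan and Smolensky, in the way it is used in [KKWY26].

**Corollary 11** *Let $f:\{0,1\}^n\to\{0,1\}$ be computed by an $(\ell,r,D)$-tree, and suppose its multilinear polynomial over some field has degree $t$. Then $f$ has an ordinary decision tree of depth at most $t^2J^{4\ell}$.*

**Proof:** Assume $t\ge1$, and take $y$ from Theorem 9. Consider a degree-$t$ monomial of $f$. Fixing all other variables as in $y$ leaves a nonconstant function, so the monomial contains a sensitive block at $y$. A maximal family of disjoint degree-$t$ monomials therefore has at most $J^{4\ell}$ members.

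Query their at most $tJ^{4\ell}$ variables. These meet every degree-$t$ monomial, so the degree drops. The restricted function still has an $(\ell,r,D)$-tree, and after at most $t$ such steps it is constant. ■

## 5 The Depth Hierarchy for $\mathsf{TAC}^0[r]$

Fix positive integers $d\ge2$ and $k$ with $k\ge d\log(52k)$, and put

$$w=52k,\qquad m=w^{12d}.$$

Let $S_1=\mathrm{MP}_m$. For $2\le j\le d$, let $S_j$ be the monotone read-once formula of depth $j+1$ with an OR at the root, alternating levels of OR and AND gates, and fan-ins, from the root down,

$$m,\quad wm,\quad\underbrace{w^3,\ \dots,\ w^3}_{j-2},\quad w^2 .$$

The formula $S_d$ has $w^{27d-3}$ variables. It is a Sipser formula whose top two levels have been widened to absorb the exponent $4\ell$ in Theorem 9.

**Theorem 12** *If a $\mathsf{TAC}^0[r]$ circuit of depth at most $d$ and size $M$ computes $S_d$, then $r+\log M>k-2$.*

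**Corollary 13** *Let $n$ be sufficiently large and let $2\le d\le\log n/(54\log\log n)$. There is a monotone read-once formula of depth $d+1$ on at most $n$ variables for which every depth-$d$ circuit with at most $n^{1/(30d)}$ threshold gates has size at least $2^{n^{1/(30d)}}$.*

We prove both in Section 5.3, after two lemmas.

### 5.1 Removing one level of the formula

This step follows [Hås86].

**Lemma 14** *Let $2\le j\le d$, and let $\mathcal G$ be a family of at most $2^{k-2}$ DNFs over the variables of $S_j$, with terms of size at most $k$. Some restriction turns $S_j$ into $S_{j-1}$, up to renaming variables, and turns every member of $\mathcal G$ into a decision tree of depth at most $k$.*

**Proof:** Suppose the bottom gates of $S_j$ are ANDs; the other case is dual. Use their input sets as blocks, and draw $\rho\sim\mathcal R_q$ with $q=2/w=1/(26k)$. By Lemma 3 with $s=k$, the probability that some member of $\mathcal G$ fails to simplify is at most $2^{k-2}2^{-k}=1/4$.

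A given block has no starred variable with probability $(1-q)^{w^2}\le e^{-2w}$. An OR gate just above the blocks has fan-in $wa$, where $a=w^2$ if $j\geq 3$ and $a=m$ if $j=2$. The number of its selected blocks is binomial with mean $2a$. By a Chernoff bound, this number is less than $a$ with probability at most $e^{-a/4}\le e^{-2w}$. The formula has at most $w^{27d}\le2^{27k}$ gates, so the probability that any of these events occurs is at most $2^{27k}e^{-104k}<1/4$.

Fix a $\rho$ that avoids all the failures above. Each unselected AND becomes 0, and each selected AND becomes a single variable. Each OR above them is then an OR of at least $a$ free variables. Setting the surplus variables to 0 yields $S_{j-1}$, and does not increase any decision tree depth. ■

### 5.2 From a circuit to a PTF tree

As in [GS10, Lemma 20], we consider all ways of replacing the Thr gates by constants. The resulting factor $2^r$ enters only a union bound, and does not affect the number of queries.

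**Lemma 15** *Suppose a $\mathsf{TAC}^0[r]$ circuit of depth at most $d$ and size $M$ computes $S_d$, and $r+\log M\le k-2$. Then a $(d,k,k)$-tree computes $\mathrm{MP}_m$.*

**Proof:** We may assume that every gate has a path to the output. The *height* of a gate is the largest number of gates on a path ending at it, itself included. Call the Thr gates and the output gate *special*, and the other gates *ordinary*. There are at most $r+1\le k$ special gates, and each is a threshold function of its inputs. Ordinary gates have height at most $d-1$.

For $b\in\{0,1\}^r$ and a gate $g$, let $g^b$ be the function computed at $g$ when the output of the $i$-th Thr gate is replaced by $b_i$ wherever it is used, for every $i$. There are at most $2^rM\le2^{k-2}$ such functions.

We claim that for each $j=0,\dots,d-1$ there is a restriction under which $S_d$ becomes $S_{d-j}$, and $g^b$ has decision tree depth at most $k$ for all $b$ and all ordinary $g$ of height at most $j$. For $j=0$ there is nothing to prove.

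Assume the claim for $j-1$, and let $g$ be ordinary of height $j$. Up to negation, the inputs of $g^b$ are constants, variables, and functions $h^b$ for ordinary gates $h$ of smaller height. Under the current restriction, all of these are decision trees of depth at most $k$. So $g^b$ or its negation is a DNF with terms of size at most $k$. Applying Lemma 14 to $S_{d-j+1}$ and this family of DNFs proves the claim for $j$.

Take the restriction for $j=d-1$. The circuit now computes $\mathrm{MP}_m$. For every special $g$ and every $b$, the function $g^b$ is a threshold function of decision trees of depth at most $k$. Each such tree is a polynomial of degree at most $k$, so $g^b$ is a degree-$k$ PTF.

The PTF tree evaluates the special gates in order of height. In round $j$ it knows the values of all Thr gates of height less than $j$. It picks a $b$ consistent with these values and queries $g^b$ for every special $g$ of height $j$, padding with constant queries if necessary. The answers are the true values of these gates. After $d$ rounds the output is known. ■

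### 5.3 Proof of the hierarchy theorem

**Proof of Theorem 12:** Suppose that $r+\log M\le k-2$. The function $\mathrm{MP}_m$ has $m^2$ variables, and $\log(m^2)=24d\log w\le24k$. By Lemma 15, Theorem 9 and (1),

$$m\le(12k^2\cdot24k)^{4d}<(w^3)^{4d}=m,$$

a contradiction. ■

**Proof of Corollary 13:** Put $t=n^{1/(27d)}$ and $k=\lfloor t/52\rfloor$. The bound on $d$ gives $t\ge\log^2n$. For large $n$ we therefore have $d\log(52k)\le(\log n)/27\le k$, so $S_d$ is defined. It has at most $t^{27d}=n$ variables. For large $n$ we also have $k-2\ge2t^{9/10}=2n^{1/(30d)}$. Hence, by Theorem 12, $r\le n^{1/(30d)}$ forces $\log M>n^{1/(30d)}$. ■

## 6 Upper Bounds

We close by recording how known simulations limit possible improvements.

### 6.1 Size and rounds

For $d\ge3$, each subformula formed by the bottom two levels of $S_d$ depends on $w^5$ variables. Rewrite it as a CNF or DNF whose top gate merges with the level above. This gives a depth-$d$ circuit of size $O(n2^{w^5})=2^{n^{O(1/d)}}$ with no threshold gates. So the size bound in Corollary 13 is optimal up to the constant 30.

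The Hamming weight of the input can be found in $\ell$ rounds with $\lceil(n+1)^{1/\ell}\rceil$ linear threshold queries per round. This determines parity, which has block sensitivity $n$ everywhere. So the exponent $4\ell$ in Theorem 9 cannot be replaced by any number smaller than $\ell$.

Some limit on the number of rounds is needed even for Corollary 10. By [BT94], every $\mathsf{AC}^0$ function is determined by the value of an integer polynomial of polylogarithmic degree and magnitude $2^{\mathrm{polylog}(n)}$. Binary search finds this value with $\mathrm{polylog}(n)$ fully adaptive PTF queries.

### 6.2 The number of threshold gates

For every $f\in\mathsf{AC}^0$ there is a distribution over real polynomials $p$ of degree $\mathrm{polylog}(n)$ such that $\Pr_p[p(x)\ne f(x)]\le1/4$ for every $x$ [BRS91, Tar93]. Draw $8n+1$ of them independently. By Hoeffding's inequality, the majority of the tests $p(x)>1/2$ is wrong on a given $x$ with probability less than $e^{-n}$. Some choice is therefore correct on all inputs. Each test is a Thr gate over quasi-polynomially many ANDs, so $f$ has a depth-3 circuit of quasi-polynomial size with $8n+2$ threshold gates.

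For fixed $d\ge3$, the number of threshold gates needed to bring $\mathsf{AC}^0$ down to depth $d$ in quasi-polynomial size thus lies between $n^{1/(30d)}$ and $O(n)$. We leave open whether the true exponent tends to zero as $d$ grows.
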